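# Falsifiability and Ockham's Razor: When Formal and Statistical Learning Theory Converge on Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Goodman's riddle asks why, of two hypotheses that fit the data, we should conjecture the simpler. Daniel Steel proved that in *strongly VC ordered* problems with error-free data, Ockham's razor minimizes the maximum number of mind changes, and that departing from it costs an extra one. I extend this result to data with unknown noise, which need be neither independent nor identically distributed, and I determine exactly which hierarchies of hypotheses permit such an extension. The necessary and sufficient condition is a form of falsifiability that is strictly weaker than finite VC dimension. If it holds, Ockham's razor reliably finds the lowest adequate class. If it fails, no method does, even from independent and error-free observations. For independent, identically distributed data, I also find the exact minimax number of mind changes for every finite hierarchy that satisfies the condition.

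## 1. Introduction

After ninety-nine red balls have been drawn from a bowl, the data fit the hypothesis that all the balls are red. They fit equally well the hypothesis that the color will switch tomorrow (Goodman 1946). Statistical learning theory explains a preference for simplicity by its effect on expected predictive error (Vapnik 2000; Sterkenburg 2026). Formal learning theory explains it by its effect on the number of times one must retract a conjecture before reaching the truth (Schulte 1999; Kelly 2007).

Steel (2009) connected the two explanations. His main theorem, proposition 3 of his essay, concerns an error-free binary sequence and sets of hypotheses $C_0,\dots,C_k$ that are strongly VC ordered. This means that whenever $C_i$ is the lowest set consistent with the data, $C_{i+m}$ can accommodate every outcome of the next $m$ observations but not of the next $m+1$. He shows that conjecturing from the lowest consistent set takes at most $k+1$ mind changes, that no reliable method has a smaller maximum, and that conjecturing from a higher set adds one to the maximum remaining. These assumptions exclude the typical problems of statistical learning theory, where the objects may form a continuum and noise keeps the data from ever contradicting a hypothesis.

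Other work removes some of the restrictions. Luo and Schulte (2006) and Kelly (2007) treat much more general problems with error-free data, and Kelly and Mayo-Wilson (2010) allow the method to be random. For independent, identically distributed (i.i.d.) data, Genin and Kelly (2017) characterize verifiability and learnability topologically, and Genin (2018) defends a probabilistic razor on that basis. Their framework assumes a basis of sets whose boundaries have probability zero under all the distributions considered. Boeken et al. (2026) instead restrict the tests to those with open decision regions. Ramdas (2026) shows that an i.i.d. hypothesis has a sequential test of power one exactly when countably many finite-sample events separate it from the alternatives. These criteria leave open which classes of predictors support an efficiency theorem when distribution and noise are unrestricted, and how many mind changes are then needed.

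In this essay I answer both questions. Proposition 1 shows that a class that is falsifiable by random samples can always be refuted by examining one object from each of finitely many regions. This allows me to dispense with error-free reports, independence and identical distribution together. Proposition 2 shows that falsifiability is necessary and sufficient for reliable inference. Proposition 3 establishes Steel's three conclusions in the new setting, and proposition 4 gives the exact number of mind changes for i.i.d. data with no ordering assumption beyond nesting. The proofs are in the appendix.

## 2. Falsifiability and VC Dimension

Let $X$ be a complete separable metric space of *objects*, such as the balls numbered $1,2,\dots$ or the points of $\mathbb R^d$. A *coloring* is a Borel function from $X$ to $\{+1,-1\}$, where $+1$ is red and $-1$ is blue. A *hierarchy* is a sequence $C_0\subseteq\dots\subseteq C_k$ of nonempty countable classes of colorings. An uncountable class is also allowed if each member is the pointwise limit of a sequence from one countable subclass. Passing to that subclass changes neither consistency with finite data nor the infimum of the error probability.

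A *sample* is a finite set of pairs $(x,\sigma)$, each consisting of an object and a color, in which no object has two colors. Its *level* $\ell(s)$ is the least $i$ such that some member of $C_i$ agrees with $s$. If there is no such $i$, its level is $k+1$. In Steel's generalization of Goodman's riddle, for example, we may take $C_i$ to consist of the colorings that switch at most $i$ times, starting from red.

> Falsifiability: A class $C$ is *falsifiable* if, for every probability measure $\mu$ on $X$ and every coloring $f$ with $\inf_{h\in C}\mu(h\ne f)>0$, there is an $m$ such that $m$ independent draws from $\mu$, colored by $f$, have a positive probability of being inconsistent with $C$.

In other words, if the class cannot approximate the truth, error-free random observations have some chance of showing this. No bound is placed on $m$ or on the chance. The notion is in the spirit of Vapnik's (2000, chapter 2) discussion of Popper.

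Every class on a countable $X$ is falsifiable, since a class that agrees with $f$ on every finite set of atoms of $\mu$ approximates $f$. Every class of finite VC dimension is falsifiable as well. More generally, so is every *universal Glivenko–Cantelli* class, meaning one over which sample averages converge uniformly to expectations, almost surely, under every distribution (see the corollary in section 4).

Falsifiability is weaker than all of these conditions. Consider the hypothesis that the red objects form a closed convex set. This class is admissible, since its members are pointwise limits of rational polytopes. In the plane it shatters every finite subset of a circle, so it has infinite VC dimension and is not universal Glivenko–Cantelli. Nevertheless it is falsifiable (lemma 7).

In three dimensions it is not. Let $\mu$ be uniform on three parallel circles around a cylinder, with the outer two red and the middle one blue. At each angle a convex set miscolors one of the three points, so its error is at least $1/3$. But the points of a random sample almost surely have distinct angles, and then the convex hull of the red ones contains no blue one.

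Although falsifiability is defined by independent sampling, it has an equivalent form that does not mention sampling.

**Proposition 1:** A class $C$ is falsifiable if and only if, whenever $\inf_{h\in C}\mu(h\ne f)>0$, there are finitely many Borel sets $B_1,\dots,B_q$ of positive $\mu$-measure such that each $h\in C$ disagrees with $f$ at *every* point of at least one $B_a$.

I call these sets *crucial regions*. Any choice of one correctly colored object from each of them refutes the whole class. For classes of finite VC dimension and for universal Glivenko–Cantelli classes, their existence follows from the bracketing theorems of Adams and Nobel (2012) and van Handel (2013). Proposition 1 requires no uniform convergence.

## 3. Reliability and Efficiency with Noisy Data

A *source* is a random sequence $(x_t,y_t)$ of objects and reported colors, together with a true coloring $f$, such that

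$$b_t=f(x_t)\,E[y_t\mid x_1,y_1,\dots,x_{t-1},y_{t-1},x_t]\ \ge\ 0 .$$

Thus each report is at least as likely to be right as wrong. Its accuracy is unknown and may depend on the object and on the whole past. When $b_t=0$ the report is a coin toss. Write $F(A)=\limsup_n \frac1n\sum_{t\le n}1_A(x_t)$ for the upper frequency of a set $A$.

> Regularity: A source is *regular* if there is a finite measure $\nu$ on $X$, possibly zero, such that the following hold for Borel sets.
>
> (R1) If $\nu(A)=0$, then almost surely $b_t1_A(x_t)=0$ for all $t$. If $\nu(A)>0$, then almost surely $\limsup_n\frac1n\sum_{t\le n}b_t1_A(x_t)>0$.
>
> (R2) If $A_j$ decreases to the empty set, then $F(A_j)\to0$ almost surely.

Condition (R1) says that a kind of object that is ever informatively examined is so examined with positive upper frequency. Condition (R2) is the one that Hanneke (2021) found necessary and sufficient for universal inductive learning. Neither requires frequencies to converge. In Goodman's riddle, we might examine and re-examine the balls in the order $1,2,1,3,1,2,1,4,\dots$. This source is regular provided that, for each ball, the accuracy of the reports is bounded away from one half.

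A class $C$ is *adequate* for a regular source if $\inf_{h\in C}\nu(h\ne f)=0$. This depends only on the null sets of $\nu$ and on $f$ up to a null set, and the law of the data determines both. The *level of the source* is the least $i$ for which $C_i$ is adequate, or $k+1$ if there is none. The inductive problem is to find that level.

Every i.i.d. sequence of pairs $(x_t,y_t)$ is a regular source. If $\mu$ is the law of $x_t$ and $\eta(x)=E[y_t\mid x_t=x]$, take $f$ to be the sign of $\eta$ (red where $\eta=0$) and $d\nu=|\eta|\,d\mu$. Then $\nu(h\ne f)$ is the amount by which the expected predictive error of $h$ exceeds the least possible. So in this case we are seeking the simplest class whose members come arbitrarily close to the least possible error.

After each observation, a *method* conjectures a level or suspends judgment. It may use an independent random seed. A *mind change* is a conjecture that differs from the most recent one. A method is *$\varepsilon$-reliable* on a set of sources if, on each of them, it has probability at least $1-\varepsilon$ of conjecturing the true level from some time on. Some allowance $\varepsilon>0$ is needed if mind changes are to be bounded. When every report may be wrong, every finite run of reports is possible under every coloring, so a method that succeeds with probability one can be led back and forth indefinitely.

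To state the razor we need a replacement for consistency with the data. Fix $0<\varepsilon<1$ and a countable algebra $\mathcal A=\{A_1,A_2,\dots\}$ that generates the Borel sets. For a set $A$, a color $\sigma$, a time $p\ge1$ and a sample $s$, put

$$v(A,\sigma,p)=\sum_{t\le p}\sigma y_t1_A(x_t),\qquad c_s(A,\sigma,p)=\#\{t\le p: x_t\in A,\ (x_t,\sigma)\in s\}.$$

The first is the net vote for color $\sigma$ in $A$. The second counts the observations in $A$ to which $s$ assigns that color. A sample $s$ whose objects are among $x_1,\dots,x_n$ is *plausible at $n$* if, for all $j$, both colors and all $p\le n$,

$$c_s(A_j,\sigma,p)\ \ge\ v(A_j,\sigma,p)-D(j,p),\qquad\text{where } D(j,p)=\sqrt{2p\ln(6j^2p^2/\varepsilon)} .$$

> Ockham's razor: At time $n$, conjecture the lowest level of any sample plausible at $n$. If no sample is plausible, conjecture $k+1$.

The razor may never learn the color of any particular object, since no object need be examined twice. It can still learn that *some* object examined in a region is red, and by proposition 1 information of that kind is enough.

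**Proposition 2:** For any hierarchy and any $0<\varepsilon<1/2$, the following are equivalent:

(a) Every $C_i$ is falsifiable.

(b) Ockham's razor is $\varepsilon$-reliable on all regular sources.

(c) Some method is $\varepsilon$-reliable on the error-free i.i.d. sources.

Hence the adequacy of the convex hypotheses can be settled in the limit from noisy, dependent data in the plane, while in space it cannot be settled even from error-free, independent data.

For efficiency, call a hierarchy *graded* if every sample of level $i\le k$ is contained in one of level $i+1$. This corresponds to the assumption of no short paths in Kelly and Mayo-Wilson (2010). It requires nothing about shattering, about the sizes of the classes, or about when an anomaly can appear.

**Proposition 3:** Suppose that the hierarchy is graded, that its classes are falsifiable, and that $0<\varepsilon<1/(k+2)$. Let $M$ be any method that is $\varepsilon$-reliable on the i.i.d. sources.

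(a) Ockham's razor is $\varepsilon$-reliable on all regular sources, and its maximum number of mind changes is $k+1$. Once it conjectures level $i$ or higher, it makes at most $k+1-i$ more, whatever the data. On each regular source, the probability that it ever conjectures above the true level is at most $\varepsilon$.

(b) For every $\delta>0$, there is an i.i.d. source on which $M$ makes at least $k+1$ mind changes with probability at least $1-(k+2)\varepsilon-\delta$.

(c) Let $P$ be an i.i.d. source of level $i$. Let $E$ be an event, determined by finitely many observations and the seed, on which $M$ has by then conjectured a level above $i$. If $P(E)>(k+2)\varepsilon$, then on some i.i.d. source there is a positive probability that $E$ occurs and $M$ makes at least $k+2-i$ mind changes after that conjecture.

Every strongly VC ordered problem yields a graded hierarchy of falsifiable classes, so Steel's numbers are unchanged by noise. His theorem itself is recovered by making the reports error-free and setting the tolerance $D$ to zero, as I show at the end of the appendix.

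## 4. Generalizing to Arbitrary Hierarchies

Without grading, $k+1$ need not be the right number. Suppose there are two objects, that $C_0$ contains only red-red, that $C_1$ adds blue-red, and that $C_2$ adds red-blue. No sample of level 1 extends to one of level 2, so correct observations cannot lead through all four levels.

Define the *height* $\rho(s)$ of a sample to be the largest $q$ for which there are samples $s=s_0\subset\dots\subset s_q$ of strictly increasing levels, and put $r=\rho(\varnothing)$. In the example $r=2$. In a graded hierarchy $\rho(s)=k+1-\ell(s)$. Call $(\ell(s),\rho(s))$ the *state* of $s$. As a sample grows, its level cannot fall and its height cannot rise.

The *true sample* at time $n$ is

$$s_n^*=\{(x_t,f(x_t)): t\le n,\ b_t>0\}.$$

On an i.i.d. source $P$, its state is eventually constant. By the Hewitt–Savage zero-one law, this *terminal state* is almost surely the same on every run. Write $\rho(P)$ for its height.

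Noise creates a further difficulty here. A single fact may refute several classes at once, while the evidence against them accumulates at different rates. The razor might then pass needlessly through the intermediate levels. The remedy is a statistical form of the patience discussed by Kelly, Genin and Lin (2016). A *record* is a sequence of distinct states that begins with the state of $\varnothing$. A sample $s$ *realizes* a record if there are samples $\varnothing=s_0\subset\dots\subset s_q\subseteq s$ that have those states in that order.

> The patient razor: Begin with the record consisting of the state of $\varnothing$. At each time, if some sample is plausible and there is a one-state extension of the record that all plausible samples realize, adopt the first such extension in a fixed order. Conjecture the level of the last state in the record.

**Proposition 4:** Consider any hierarchy of falsifiable classes, and let $0<\varepsilon<1/(r+1)$. Let $M$ be any method that is $\varepsilon$-reliable on the i.i.d. sources.

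(a) The patient razor is $\varepsilon$-reliable on the i.i.d. sources, and its maximum number of mind changes is $r$. On each such source $P$, with probability at least $1-\varepsilon$, it never conjectures above the true level, and it reaches a point after which no data can make it change its mind more than $\rho(P)$ times.

(b) For every $\delta>0$, there is an i.i.d. source on which $M$ makes at least $r$ mind changes with probability at least $1-(r+1)\varepsilon-\delta$.

(c) Let $P$ and $E$ be a source and an event of the kind described in proposition 3(c), with $P(E)>(r+1)\varepsilon$. Then on some i.i.d. source there is a positive probability that $E$ occurs and $M$ makes at least $\rho(P)+1$ mind changes after its excessive conjecture.

Propositions 2 and 4 together cover every hierarchy. Either some class is not falsifiable and no method is reliable, or the minimax number of mind changes for small $\varepsilon$ is exactly $r$. That number, a form of Luo and Schulte's (2006) accumulation order, is defined without reference to probability or noise.

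We can also say exactly where the uniform law of large numbers, on which statistical learning theory rests, enters the picture.

**Corollary:** Let $H$ be a nonempty countable class and let $0<\varepsilon<1/2$. Ockham's razor is $\varepsilon$-reliable on the regular sources for every hierarchy of subclasses of $H$ if and only if $H$ is universal Glivenko–Cantelli. In particular, this is so if $H$ has finite VC dimension.

## 5. Language Invariance

Steel observes that two assumptions threaten to beg Goodman's question. Identical distribution of colors over time favors green over grue, and his VC dimension depends on what counts as one unit of data.

Regularity favors no color vocabulary. Let $g$ be any coloring, and translate by exchanging the color words wherever $g=-1$. Then $h$, $f$ and $y_t$ become $gh$, $gf$ and $g(x_t)y_t$. The numbers $b_t$ and the sets $\{h\ne f\}$ are unchanged. So are regularity, falsifiability, grading, levels and heights. The same is true if the objects are renamed by a Borel isomorphism. Moreover, none of the conditions on the hierarchy depends on how many observations a refutation takes.

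The vocabulary and the list $\mathcal A$ can affect when the razor changes its mind, but the guarantees above hold for every choice. Regularity remains a substantive assumption. It concerns which objects come up for examination and how accurately they are reported, and it is compatible with every coloring.

## 6. Conclusion

The agreement that Steel found between formal and statistical learning theory depends neither on error-free data nor on strong VC order. Reliable discovery of the lowest adequate class is possible exactly when the classes are falsifiable. When they are, a version of Ockham's razor attains the least possible maximum number of mind changes. This has been shown for all hierarchies with i.i.d. data and for graded hierarchies with regular data. For ungraded hierarchies with regular data, the arguments place the minimax number between $r$ and $k+1$, and I have not determined it.

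## Appendix

The tuples of colored objects consistent with a countable class form a Borel set, and those of height at least $q$ form an analytic set. At each time only finitely many plausibility constraints matter, since $D(j,p)\ge p$ for large $j$. So Ockham's razor is Borel and the patient razor is universally measurable. The lower bounds apply to all universally measurable methods. I write $M_n$ for the output of $M$ at time $n$.

The first proof combines the nested compact sets used by van Handel (2013), following Bourgain, Fremlin and Talagrand (1978), with the idea of Mycielski's (1964) construction of independent perfect sets. Here the construction is applied to refuting tuples.

**Proof of proposition 1:** If there are $q$ crucial regions, then with positive probability $q$ independent draws fall one in each, and they refute $C$.

Conversely, let $C$ be falsifiable. Suppose that $\inf_h\mu(h\ne f)>0$ but that there are no crucial regions. We will construct another measure that violates falsifiability.

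First, for any Borel sets $B_1,\dots,B_q$ of positive measure, some $h\in C$ has $\mu(B_a\cap\{h=f\})>0$ for all $a$. To see this, delete from each $B_a$ all the sets $B_a\cap\{h=f\}$ that are null. Since $C$ is countable, the remainders have positive measure. They are not crucial regions, so some $h$ agrees with $f$ at a point of each. This $h$ is as required.

Second, let $K_1,\dots,K_q\subseteq X^m$ be Borel sets of positive $\mu^m$-measure, and let $i_1,\dots,i_q\le m$. Then for some $h\in C$, all the sets

$$\{z\in K_a: h(z_{i_a})=f(z_{i_a})\}$$

have positive measure. This follows from the first step and Fubini's theorem, taking $B_a$ to be the set of $x$ for which the section of $K_a$ at $z_{i_a}=x$ has positive measure. (If $m=1$, take $B_a=K_a$.)

By falsifiability, there is an $m$ such that the set $T\subseteq X^m$ of tuples whose $f$-coloring refutes $C$ has positive measure. We construct compact sets $K_w\subseteq T$ of positive measure, indexed by finite binary strings, such that:

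1. $K_{w0},K_{w1}\subseteq K_w$, and $K_w$ has diameter at most $2^{-|w|}$.
2. For each $n\ge1$ and each map $i:\{0,1\}^n\to\{1,\dots,m\}$, some $h\in C$ has $h(z_{i(w)})=f(z_{i(w)})$ for all $w\in\{0,1\}^n$ and all $z\in K_w$.

The sets need not be disjoint. Begin with any compact subset of $T$ of positive measure and diameter at most 1. At stage $n$, start with two copies of each set from stage $n-1$. For each of the finitely many maps $i$ in turn, shrink all $2^n$ sets by the second step. Finally pass to small compact subsets of positive measure. Shrinking preserves what has already been secured.

For an infinite binary sequence $u$, let $\zeta(u)\in T$ be the unique point of $\bigcap_nK_{u|n}$. The map $\zeta$ is continuous. Let $U$ be a sequence of fair coin tosses, let $I$ be independent of $U$ and uniform on $\{1,\dots,m\}$, and let $\mu'$ be the law of $\zeta(U)_I$. Every $h\in C$ errs at some coordinate of every $\zeta(u)$. Hence $\mu'(h\ne f)\ge1/m$.

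Now take independent copies $(U_1,I_1),\dots,(U_q,I_q)$. Almost surely the $U_a$ are distinct, and so they have distinct initial segments of some length $n$. Choose a map $i$ with $i(U_a|n)=I_a$. By property 2, some $h\in C$ agrees with $f$ at all the points $\zeta(U_a)_{I_a}$. Thus finite samples from $\mu'$ almost surely fail to refute $C$, which contradicts falsifiability. •

**Lemma 1:** On a regular source, (a) with probability at least $1-\varepsilon$, the true sample $s_n^*$ is plausible at $n$ for every $n$; and (b) almost surely, no $\ell(s_n^*)$ exceeds the level of the source.

Proof: (a) Put

$$Z(A,\sigma,p)=v(A,\sigma,p)-\sum_{t\le p}\sigma f(x_t)b_t1_A(x_t).$$

Given the past and $x_t$, the $t$-th increment of $Z$ has mean zero and lies in an interval of length 2. The Azuma–Hoeffding inequality gives $\Pr(Z(A,\sigma,p)>d)\le e^{-d^2/2p}$ for $d>0$. So the probability that $Z(A_j,\sigma,p)>D(j,p)$ for some $j,\sigma,p$ is at most

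$$2\sum_{j,p}\frac{\varepsilon}{6j^2p^2}=\frac{\pi^4}{108}\,\varepsilon<\varepsilon .$$

Each term $\sigma f(x_t)b_t1_A(x_t)$ is at most 1, and it is positive only when $x_t\in A$ and $(x_t,\sigma)\in s_t^*$. Therefore $c_{s_n^*}(A,\sigma,p)\ge v(A,\sigma,p)-Z(A,\sigma,p)$ for $p\le n$, which proves (a).

(b) If $C_i$ is adequate, choose $h_j\in C_i$ with $\sum_j\nu(h_j\ne f)<\infty$. The set of objects miscolored by infinitely many $h_j$ is $\nu$-null. By (R1), it almost surely contains no object of any $s_n^*$. So each $s_n^*$ agrees with $h_j$ for large $j$. •

**Lemma 2:** Consider a regular source and a Borel set $B$ on which $f$ has the constant value $\sigma$. Almost surely, for every $\gamma>0$ and all sufficiently large $p$, every sample $s$ plausible at any time $n\ge p$ satisfies

$$c_s(B,\sigma,p)\ \ge\ \sum_{t\le p}b_t1_B(x_t)-\gamma p .$$

Proof: We first approximate $B$, as in Hanneke (2021). The function $\psi(A)=E[F(A)]$ is monotone and subadditive. By (R2), it tends to zero along sequences that decrease to the empty set. Hence the Borel sets $B$ with $\inf_{A\in\mathcal A}\psi(A\triangle B)=0$ form an algebra that is closed under increasing unions. That algebra contains $\mathcal A$, so it contains every Borel set. It follows that $\inf_{A\in\mathcal A}F(A\triangle B)=0$ almost surely.

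By the tail bound in lemma 1 and the Borel–Cantelli lemma, almost surely $Z(A_j,\sigma,p)/p\to0$ for every $j$. Fix a run on which both facts hold, and choose $j$ with $F(A_j\triangle B)<\gamma/3$. Let $d_p$ be the number of $t\le p$ with $x_t\in A_j\triangle B$. For plausible $s$,

$$c_s(B,\sigma,p)\ \ge\ v(A_j,\sigma,p)-D(j,p)-d_p\ \ge\ \sum_{t\le p}b_t1_B(x_t)+Z(A_j,\sigma,p)-D(j,p)-2d_p .$$

Since $D(j,p)/p\to0$ and eventually $d_p<\gamma p/3$, the claim follows. •

**Proof of proposition 2:** Suppose (a), and fix a regular source. By lemma 1, with probability at least $1-\varepsilon$ the razor never conjectures above the true level.

Let $C_i$ be inadequate. Then $\nu\ne0$, and proposition 1, applied to $\nu$ normalized, gives crucial regions $B_1,\dots,B_q$. Shrink them so that $f$ has a constant value $\sigma_a$ on $B_a$. By (R1) and lemma 2, there is almost surely a time $p_a$ such that every sample plausible at any $n\ge p_a$ contains a pair $(x,\sigma_a)$ with $x\in B_a$. From time $\max_ap_a$ on, every plausible sample is inconsistent with $C_i$, and the razor conjectures above $i$. This holds for every inadequate class, which proves (b).

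Clearly (b) implies (c).

To show that (c) implies (a), I iterate the standard device of imitating a distribution by a large random finite set (see, for example, Blais, Ferreira Pinto and Harms 2021). Suppose that $M$ satisfies (c) and that $C_i$ is not falsifiable. Then there are $\mu$ and $f$ such that $\gamma=\inf_{h\in C_i}\mu(h\ne f)>0$, while for independent draws $z=(z_1,z_2,\dots)$ from $\mu$, almost surely every finite part of $z$, colored by $f$, is consistent with $C_i$. Choose $\delta>0$ with $1-\varepsilon-2\delta>\varepsilon$.

Divide $z$ into consecutive blocks of sizes $N_1\le N_2\le\cdots$, to be chosen below, and let $\mu_a$ be the empirical measure of block $a$. Let $P_j$ and $P_\infty$ be the error-free i.i.d. sources with coloring $f$ whose objects have the respective laws

$$\sum_{a\le j}2^{-a}\mu_a+2^{-j}\mu\qquad\text{and}\qquad\sum_{a\ge1}2^{-a}\mu_a .$$

On $P_j$ every member of $C_i$ has error at least $2^{-j}\gamma$, so $P_j$ has level above $i$. A member of $C_i$ that agrees with $f$ on the first $j$ blocks has error at most $2^{-j}$ on $P_\infty$. So $P_\infty$ has level at most $i$ for almost every $z$.

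Set $N_1=1$ and $n_0=0$. Given $N_1,\dots,N_j$, reliability and Fatou's lemma give a time $n_j>n_{j-1}$ with

$$E_z\,P_j(M_{n_j}>i)\ \ge\ 1-\varepsilon-\delta .$$

Then choose $N_{j+1}\ge\max(N_j,n_j^2/\delta)$.

A draw from $P_\infty$ selects a block and then a position within it. The probability that two of the first $n_j$ draws select the same position in a block beyond the $j$-th is at most $n_j^2/N_{j+1}\le\delta$. Entries at distinct positions in those blocks are independent draws from $\mu$, and they are independent of the first $j$ blocks. Thus, after averaging over $z$, the laws of the first $n_j$ observations under $P_j$ and $P_\infty$ are within $\delta$ in total variation. Hence, for every $j$,

$$E_z\,P_\infty(M_{n_j}>i)\ \ge\ 1-\varepsilon-2\delta\ >\ \varepsilon .$$

But reliability and Fatou's lemma also give $\liminf_nE_z\,P_\infty(M_n\le i)\ge1-\varepsilon$, a contradiction. •

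The next lemma is the usual forcing argument of formal learning theory in probabilistic form (compare Kelly and Mayo-Wilson 2010).

**Lemma 3:** Let $\mathcal S_0,\dots,\mathcal S_q$ be sets of sources on which $M$ is $\varepsilon$-reliable, where $\varepsilon\ge0$ and all members of $\mathcal S_a$ have level $\ell_a$. Suppose that for $a<q$, each member of $\mathcal S_a$ can be approximated arbitrarily well by members of $\mathcal S_{a+1}$, in total variation on any fixed number of observations. Let $P\in\mathcal S_0$, let $E$ be determined by the first $n$ observations and the seed, and let $\delta>0$. Then on some source in $\mathcal S_q$, with probability at least $P(E)-(q+1)\varepsilon-\delta$, the event $E$ occurs and $M$ conjectures $\ell_0,\dots,\ell_q$ in that order after time $n$.

Proof: Put $\gamma=\delta/(q+2)^2$, $P_0=P$ and $n_{-1}=n$. Given $P_a\in\mathcal S_a$, choose $n_a>n_{a-1}$ with $P_a(M_{n_a}=\ell_a)\ge1-\varepsilon-\gamma$. If $a<q$, choose $P_{a+1}\in\mathcal S_{a+1}$ within $\gamma$ of $P_a$ on the first $n_a$ observations. Then $P_q(E)\ge P(E)-q\gamma$, and $P_q(M_{n_a}=\ell_a)\ge1-\varepsilon-(q+1)\gamma$ for each $a$. The union bound gives the result. •

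Definition: For a sample $s$, let $\mathcal S(s)$ be the set of finitely supported i.i.d. sources for which $s=\{(x,f(x)):\nu(\{x\})>0\}$. Each of them has level $\ell(s)$.

**Lemma 4:** If $s$ is a proper subset of a sample $s'$, then $\mathcal S(s')$ approximates each member of $\mathcal S(s)$ in the sense of lemma 3.

Proof: Mix the law of one observation with the uniform distribution on the pairs in $s'$, giving the latter weight $\gamma\in(0,1)$. The resulting source is in $\mathcal S(s')$, and it is within $n\gamma$ of the original on $n$ observations. •

**Lemma 5:** Suppose that the classes are falsifiable, and let $P$ be an i.i.d. source of level $i$. Then its terminal state is $(i,\rho(P))$. For any $\delta>0$ and any event $E$ determined by the first $n$ observations and the seed, there are a sample $s$ in that state and a source $P'\in\mathcal S(s)$ with $P'(E)\ge P(E)-\delta$.

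Proof: The terminal level is at most $i$ by lemma 1(b). If $j<i$, falsifiability gives a set of $m$-tuples of positive $\nu^m$-measure whose $f$-colorings refute $C_j$. So $s_m^*$ refutes $C_j$ with positive probability, and the terminal level exceeds $j$.

Draw $x_1,\dots,x_N$ from $P$. Let $P_x$ be the i.i.d. source that picks $t\le N$ uniformly and reports on $x_t$ with mean $\eta(x_t)$. Then $P_x\in\mathcal S(s_N^*)$. Conditional on its first $n$ indices being distinct, and averaged over $x$, its first $n$ observations have the same law as those of $P$. So the average of $P_x(E)$ is at least $P(E)-n^2/N$. The probability that $s_N^*$ is in the terminal state tends to one. For large $N$, therefore, some $x$ meets both requirements. •

**Lemma 6:** Consider an i.i.d. source and a universally measurable set $T\subseteq X^m$ with $\nu^m(T)>0$. Almost surely, for all large $n$, every sample plausible at $n$ contains $\{(z_a,f(z_a)):a\le m\}$ for some $z\in T$.

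Proof: By passing to a Borel subset of positive measure, we may assume that $T\subseteq G_1\times\dots\times G_m$, where $G_a=\{f=\sigma_a,\ |\eta|\ge\beta\}$ for some colors $\sigma_a$ and some $\beta>0$. The set $T$ can be approximated in $\mu^m$-measure by finite disjoint unions of Borel rectangles. So there is a rectangle $R=B_1\times\dots\times B_m$, with $B_a\subseteq G_a$, such that

$$\mu^m(R\setminus T)<(\beta/2)^m\mu^m(R).$$

By lemma 2 and the strong law of large numbers, for large $n$ every plausible $s$ has $c_s(B_a,\sigma_a,n)\ge(\beta/2)\mu(B_a)n$ for each $a$. Hence at least $(\beta/2)^m\mu^m(R)n^m$ index tuples $(t_1,\dots,t_m)$ have $x_{t_a}\in B_a$ and $(x_{t_a},\sigma_a)\in s$ for all $a$.

The strong law for U-statistics says that the average of a bounded measurable function over tuples of distinct terms of an i.i.d. sequence converges almost surely to its expectation (Hoeffding 1961). Only $O(n^{m-1})$ index tuples have a repetition. So the number of index tuples with $(x_{t_1},\dots,x_{t_m})\in R\setminus T$ is $(\mu^m(R\setminus T)+o(1))n^m$. This number does not depend on $s$, and it is eventually smaller than the previous bound. One of the tuples supplied by $s$ must therefore lie in $T$. •

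**Proof of proposition 4(b):** Take a chain $\varnothing=s_0\subset\dots\subset s_r$ of strictly increasing levels. The set $\mathcal S(\varnothing)$ contains any source that reports on a single object by tossing a fair coin. By lemma 4, lemma 3 applies to $\mathcal S(s_0),\dots,\mathcal S(s_r)$. Take $E$ to be the sure event. •

**Proof of proposition 4(a):** Every record that the patient razor holds is realized by some sample. The changes of level in the record therefore correspond to a chain of samples of strictly increasing levels. So on any data there are at most $r$ mind changes, and at most $h$ of them come after a state of height $h$ has been adopted.

Fix an i.i.d. source. Suppose that a record of length at least two has positive probability of being realized by some $s_n^*$. Condition on which of the first $n$ draws have $\eta\ne0$. Those draws are independent, with a common law equivalent to $\nu$. So for some $m\ge1$, the $m$-tuples whose $f$-colorings realize the record have positive $\nu^m$-measure. By lemma 6, almost surely all plausible samples realize the record from some time on. There are only finitely many records. Almost surely, then, every record realized by a true sample is eventually realized by all plausible samples.

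Suppose in addition that the true sample is always plausible, which has probability at least $1-\varepsilon$. Every adopted record is then realized by the true sample, so by lemma 1(b) no conjecture exceeds the true level.

Let $R$ be the last record adopted, and suppose that it does not end in the terminal state $\tau$. Then $\tau$ does not occur earlier in $R$ either: by monotonicity of level and height, any subsample of a true sample that contains a sample in state $\tau$ is itself in state $\tau$. So $R$ followed by $\tau$ is a record, and $s_n^*$ realizes it for large $n$. Eventually all plausible samples realize it, and the method extends $R$, a contradiction.

Thus the final state is $\tau$, which by lemma 5 has the true level and height $\rho(P)$. This proves reliability and the bound on further mind changes. Part (b) now shows that the maximum $r$ is attained. •

**Proof of proposition 4(c):** Take $s$ and $P'$ from lemma 5, and a chain $s=s_0\subset\dots\subset s_{\rho(P)}$ of strictly increasing levels. Apply lemmas 3 and 4, starting from $P'$. Since $\rho(P)\le r$, we obtain an i.i.d. source on which the following has probability at least $P(E)-(r+1)\varepsilon-2\delta$: the event $E$ occurs, and $M$ afterwards conjectures $i$ and then $\rho(P)$ successively higher levels. This probability is positive for small $\delta$. On $E$ the method had already conjectured a level above $i$, so at least $\rho(P)+1$ mind changes follow that conjecture. •

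**Proof of proposition 3:** In a graded hierarchy $r=k+1$, and a source $P$ of level $i$ has $\rho(P)=k+1-i$ by lemma 5. So (b) and (c) follow from propositions 4(b) and 4(c).

For (a), suppose that $s$ is plausible at $n+1$. Its restriction to the objects $x_1,\dots,x_n$ is plausible at $n$, and the level of the restriction is no higher. Hence the razor's conjectures never decrease, which gives both upper bounds on mind changes. Reliability is proposition 2, and the bound on excessive conjectures is lemma 1. By (b), the maximum $k+1$ is attained. •

**Proof of the corollary:** By proposition 2, it suffices to show that every nonempty subclass of $H$ is falsifiable exactly when $H$ is universal Glivenko–Cantelli. Finite VC dimension implies the latter property (Vapnik and Chervonenkis 1971).

Suppose that $H$ has the property. Given $\mu$ and $f$, apply it to $\mu$ conditioned on each color that has positive measure. It follows that sample error rates converge to $\mu(h\ne f)$ uniformly over $H$. A subclass whose errors are bounded away from zero is therefore eventually refuted.

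For the converse I use van Handel (2013, theorem 1.3): a countable, uniformly bounded family of Borel functions on a complete separable metric space is universal Glivenko–Cantelli if and only if it is totally bounded in $L^1(\mu)$ for every probability measure $\mu$. So if $H$ lacks the property, there are $\mu$ and $h_1,h_2,\dots\in H$ whose pairwise distances in $L^1(\mu)$ are bounded away from zero. Pass to a subsequence that converges weakly in $L^2(\mu)$ to a function $g$ with $|g|\le1$. The set $\{|g|<1\}$ has positive measure, since otherwise the norms would converge to that of $g$ and the convergence would be strong.

Let $\mu'$ be $\mu$ conditioned on that set, and let $f$ be everywhere red. Then $\mu'(h_n\ne f)\to\int(1-g)/2\,d\mu'>0$. After dropping finitely many terms, the class $C=\{h_n\}$ has errors bounded away from zero.

For each $m$, the bounded functions $\prod_{a\le m}(1+h_n(z_a))$ converge weakly in $L^2((\mu')^m)$ to $\prod_{a\le m}(1+g(z_a))$, as one sees by testing against product functions. They all vanish on the set of refuting tuples, while their limit is positive almost everywhere. That set is therefore null, and $C$ is not falsifiable. •

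**Lemma 7:** The class of colorings of the plane whose red set is closed and convex is falsifiable.

Proof: Suppose that finite samples from $\mu$, colored by $f$, are almost surely consistent with the class. We must show that the class approximates $f$. If the red set is null, the empty set will do. Otherwise let $K$ be the closed convex hull of the support of $\mu$ restricted to the red set.

Let $V$ be the convex hull of the red points in an infinite sequence of independent draws. Almost surely $V$ has three properties:

- It has no blue mass, since otherwise some finite sample would be inconsistent with positive probability.
- It is dense in $K$, and so it contains the interior of $K$.
- It contains almost all the red mass on any one line fixed in advance.

If $K$ lies in a line, put $G=V$. Otherwise the boundary of $K$ has at most countably many edges, that is, maximal nondegenerate straight pieces, and almost surely $V$ contains almost all the red mass on each. Let $G$ be $V$ together with the red boundary points that lie on no edge. The open segment from such a point to any other point of $K$ lies in the interior of $K$. So $G$ is convex.

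In both cases $G$ is a convex Borel set that differs from the red set by a null set. Choose a compact subset of $G$ that carries all but $\delta$ of its measure. Its convex hull is compact, lies in $G$, and has error at most $\delta$. •

**Steel's theorem as the error-free case:** Consider a strongly VC ordered problem in which all binary sequences are possible. Let $X$ be the set of dates after the data so far, and let $C_i$ now consist of the sequences that satisfy some hypothesis in Steel's sets numbered $0$ through $i$. Strong VC order implies that an initial segment of level $i\le k$ has one immediate extension of level $i$ and one of level $i+1$.

A member of $C_k$ is thus determined by the at most $k$ dates at which its level rises, so the classes are countable. They are falsifiable because $X$ is countable. A sample of level $i\le k$ can be filled in, by following a member of $C_i$, to an initial segment of level $i$, and then extended to level $i+1$. So the hierarchy is graded, and proposition 3 applies.

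For Steel's own data, take $x_t=t$ with error-free reports, and let the level of a sequence be the eventual level of its initial segments. Let $\mathcal A$ consist of the finite and cofinite sets, and set $D=0$. The only plausible sample is then the reported one. The razor therefore names the set from which Steel's razor conjectures, converges on every sequence, and makes at most $k+1$ mind changes. Since exactly one continuation preserves the level, changes of level and changes of hypothesis coincide for it. Finally, every initial segment of a sequence of level $i\le k$ begins a sequence of level $i+1$. Lemma 3 therefore applies with $\varepsilon=0$ and with $E$ the observed initial segment, and it gives parts (b) and (c) of his theorem. •
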